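# UNIVERSAL TIME DEPENDENCE OF MESOSCOPIC WIDE CORRELATORS IN CONFINED MULTI-MATRIX QUANTUM MECHANICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the imaginary time ground state process of finitely many real symmetric, Hermitian or quaternion self-dual $N\times N$ matrices ($\beta=1,2,4$). The potential is any polynomial that confines the operator norms, for example $\sum_aX_a^{2D}$ plus arbitrary terms of lower degree. Neither convexity nor weak coupling is assumed. At every energy and on every scale $1/N\ll\eta\ll1$, we prove that the time increments of linear eigenvalue statistics converge to those of a massless free field with velocity $\beta\pi\rho/2$. The limit is taken along subsequences on which the local density converges in law to $\rho$, and it is Gaussian given $\rho$. The proof shows that all odd sum rules are dominated by twisted and untwisted ladder diagrams.

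**Introduction.** The smoothed, or wide, two level correlator of a one-cut matrix ensemble depends on the potential only through the endpoints of the spectrum, and on the symmetry class only through a factor $1/\beta$ [1, 2, 3]. Brézin and Zee also considered time dependent ensembles [2]. Itoi and Sakamoto [4] calculated the time dependent correlators of the Gaussian orthogonal and symplectic ensembles by summing twisted and untwisted planar diagrams. One would like to know what remains of their formula in an interacting theory.

For one matrix the eigenvalues form a closed system, and collective field theory predicts a massless boson [5]. Central limit theorems are known for log-gases [6], for Dyson Brownian motion and non-colliding processes [7], and for trapped free fermions [8]. For several coupled matrices the eigenvectors cannot in general be eliminated. The closest results known to us concern static models at weak coupling: the global central limit theorem of Guionnet and Maurel-Segala [9] and the local universality of Figalli and Guionnet [10]. At strong coupling the loop equations can have many solutions [11], and the concentration inequalities that come from convexity are lost.

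In this letter we prove that the mesoscopic time dependence found in [4] holds for every confining polynomial interaction. We do not need the large $N$ limit to exist. The odd frequency moments of a correlator are expectations of commutators, a fact familiar from the sum rules for liquid helium and nuclei [12]. A commutator has no disconnected part, so it suffices to evaluate it to leading order. We show that the leading diagrams are the ladders of [4]. Because the excitation energies are nonnegative, the odd moments then determine the time dependence.

**Time dependent ensembles.** Let $\mathcal M$ be the space of self-adjoint $N\times N$ matrices over $\mathbb R,\mathbb C$ or $\mathbb H$, with $\beta=1,2,4$. Quaternion matrices are written as $2N\times2N$ complex matrices, and $\operatorname{Tr}$ is then half the complex trace. An orthonormal basis $e_\alpha$ for the product $\operatorname{Tr}AB$ satisfies

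$$\sum_\alpha e_\alpha Pe_\alpha=\tfrac\beta2\operatorname{Tr}P+(1-\tfrac\beta2)P^\sharp,\qquad \sum_\alpha\operatorname{Tr}(Pe_\alpha)\operatorname{Tr}(Qe_\alpha)=\tfrac12\operatorname{Tr}(PQ+PQ^\sharp).\tag1$$

Here $\sharp$ is the transpose for $\beta=1$ and the symplectic dual for $\beta=4$. For $\beta=2$ the second sum is $\operatorname{Tr}PQ$.

We write $\|\cdot\|$ for the operator norm, maximized over the components of a tuple, and $|\cdot|$ for the Euclidean norm of a matrix or tensor. The trace of a linear operator on $\mathcal M^d$ is denoted by $\operatorname{Sp}$.

Fix a noncommutative polynomial $V$ in $X=(X_1,\dots,X_d)$ with real coefficients, and put $\mathcal V=\operatorname{Re}\operatorname{Tr}V$. The ensemble is

$$P(X)=\frac1Z\exp\Big(-N\int_{-\infty}^\infty dt\,\Big[\tfrac12|\dot X|^2+\mathcal V(X)\Big]\Big).$$

Precisely, let $\psi>0$ be the normalized ground state of $\mathcal H=-\Delta/2N+N\mathcal V-E_0$, with $\mathcal H\psi=0$. Then $X(t)$ is the stationary reversible diffusion with density $\psi^2$ and generator

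$$L=-\psi^{-1}\mathcal H\psi=\frac1{2N}\Delta-\xi\cdot\nabla,\qquad \xi=-\frac1N\nabla\log\psi .$$

We call $V$ *confining* if $\mathcal V\ge c_N|X|^2-C_N$ with $c_N>0$ for each $N$, and

$$\sup_N\mathbb E\|X(0)\|^p<\infty\quad\text{for every }p.\tag2$$

The first condition ensures that $\psi$ exists and is a Schwartz function.

**Proposition 1.** *Let $D\ge2$, $g_a>0$ and $c_{ab}\ge0$, and let $V_0$ be any real polynomial of degree less than $2D$. Then*

$$V=\sum_ag_aX_a^{2D}-\sum_{a<b}c_{ab}[X_a,X_b]^2+V_0$$

*is confining. The same holds for $D=1$ when all $c_{ab}=0$.*

We observe $H=X_1$. A rotation of the index $a$ preserves confinement, so any unit linear combination of the $X_a$ is also covered. Take real numbers $E=E_N$ and scales $\eta=\eta_N$ with

$$\eta\to0,\qquad \nu:=N\eta\to\infty .$$

Define

$$Y=\frac{H-E}\eta,\qquad m(z)=\frac1N\operatorname{Tr}\frac1{H-z},\qquad \rho_N=\frac1\pi\operatorname{Im}m(E+i\eta),$$

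at time $0$ unless another time is shown. For a real $C^1$ function $f$ with $|f'(\lambda)|\le C/(1+|\lambda|)$, put

$$Z_f(\tau)=\operatorname{Tr}f(Y(\eta\tau))-\operatorname{Tr}f(Y(0)).$$

Our Fourier transform is $\hat g(k)=\int g(\lambda)e^{-ik\lambda}d\lambda$.

**Theorem.** *Let $V$ be confining. Then all moments of $\rho_N$ are bounded. Take any subsequence along which $\rho_N\to\rho$ in law, and set $v=\beta\pi\rho/2$. Jointly with $\rho_N$, the variables $Z_f(\tau)$ converge in finite dimensional distributions and in all mixed moments. Given $\rho$, the limit is centered Gaussian, and the covariance of $Z_f(\tau)$ and $Z_g(\tau')$ is*

$$\frac1{2\beta\pi^2}\int\frac{dk}{|k|}\,\widehat{f'}(k)\,\overline{\widehat{g'}(k)}\,\Big(1-e^{-v|k\tau|}-e^{-v|k\tau'|}+e^{-v|k(\tau-\tau')|}\Big).\tag3$$

In particular, let $G(z_1,z_2;t)$ be the connected correlator of $m(z_1)$ at time $t$ and $m(z_2)$ at time $0$. For $z_j=E+\eta\zeta_j$ with $\operatorname{Im}\zeta_1>0>\operatorname{Im}\zeta_2$, the theorem gives

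$$N^2\eta^2\big[G(z_1,z_2;\eta\tau)-G(z_1,z_2;0)\big]\to-\frac2\beta\,\mathbb E\Big[\frac1{(\zeta_1-\zeta_2+iv|\tau|)^2}-\frac1{(\zeta_1-\zeta_2)^2}\Big].\tag4$$

For a quadratic potential this agrees with the mesoscopic limit of the correlators in [4].

The theorem concerns increments. It does not determine the equal time covariance itself, which may also contain fluctuations that are frozen on the time scale $\eta$. The density $\rho$ may be random, and the limiting increments vanish on $\{\rho=0\}$. On $\{\rho>0\}$, for compactly supported $f$, the variance in (3) tends to twice the Dyson–Mehta variance as $\tau\to\infty$.

**Ground state identities and confinement.** The Feynman–Kac formula over one unit of time reads

$$\psi(x)=\int e^{-NS(x,\omega)}\,\mathsf m(d\omega),\qquad S=\tfrac12|x-x'|^2+\int_0^1\mathcal V\big((1-t)x+tx'+b_t\big)\,dt .\tag5$$

Here $\omega=(x',b)$ consists of an endpoint and a Brownian bridge, and the positive measure $\mathsf m$ does not depend on $x$. The future and the past of $x=X(0)$ give two variables $\omega_\pm$, which are independent and identically distributed given $x$. With $S_\pm=S(x,\omega_\pm)$, their joint law is

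$$e^{-N(S_++S_-)}\,dx\,\mathsf m(d\omega_+)\,\mathsf m(d\omega_-).\tag6$$

Derivatives of $S_\pm$ are always taken in $x$. Differentiating (5) gives

$$\xi=\mathbb E[\nabla S_+|x],\qquad M:=\nabla\xi=\Theta-\Gamma,\tag7$$

where

$$\Theta=\mathbb E[\nabla^2S_+|x],\qquad\Gamma=N\operatorname{Cov}(\nabla S_+|x)\ge0 .$$

Further differentiation shows that, at fixed $N$, all derivatives of $\xi$ lie in every $L^p(\psi^2)$. This justifies the integrations by parts below. The eigenvalue equation is $\mathcal V=E_0/N+|\xi|^2/2-\operatorname{div}\xi/2N$. Its first two derivatives are

$$L\xi=-\nabla\mathcal V,\qquad LM=M^2-\nabla^2\mathcal V .\tag8$$

*Proof of Proposition 1.* We use the barrier function of Batson, Spielman and Srivastava [13]. A bound for similar static potentials is in [11].

For $A\in\mathcal M$ define $\theta(A)>\lambda_{\max}(A)$ by $\operatorname{Tr}T=N$, where $T=(\theta-A)^{-1}$. Then $\theta\le\lambda_{\max}+1$ and $\|T\|\le N$. Implicit differentiation gives

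$$\nabla\theta=P:=\frac{T^2}{\operatorname{Tr}T^2},\qquad \nabla^2\theta(B,B)=\frac{2\operatorname{Tr}(T^2B'TB')}{\operatorname{Tr}T^2},\qquad B'=B-\operatorname{Tr}PB .$$

Thus $\theta$ is convex, $|\nabla\theta|\le1$, and $\Delta\theta\le CN$ by (1). Also $\operatorname{Tr}P(\theta-A)=N/\operatorname{Tr}T^2\le1$.

Let $K=1+\|X\|$ and $A=\pm X_a$. The last inequality implies $\operatorname{Tr}PA^{2D-1}\ge\theta^{2D-1}-CK^{2D-2}$. Since $P$ is an increasing function of $A$, we have $\operatorname{Tr}P[X_b,[X_b,A]]\ge0$. Therefore

$$\pm\operatorname{Tr}(P\nabla_a\mathcal V)\ge2Dg_a\theta^{2D-1}-CK^{2D-2}.$$

For $p\ge2$ take the convex function $F=\sum_{a,\pm}\theta(\pm X_a)_+^{p+1}$. By (8), and because $M\le\Theta$,

$$\mathbb E\,\nabla F\cdot\nabla\mathcal V=\frac1{2N}\mathbb E\operatorname{Sp}(M\nabla^2F)\le C_p\,\mathbb E\Big[K^p\int_0^1K(t)^{2D-2}dt\Big]\le C_p\,\mathbb EK^{p+2D-2}.$$

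The last step uses Hölder's inequality and stationarity. The left side is at least $c\,\mathbb E(K-1)^{p+2D-1}-C_p\mathbb EK^{p+2D-2}$. This proves (2). The lower bound on $\mathcal V$ at fixed $N$ is immediate. ∎

From now on $V$ is any confining potential. The letter $\Lambda$ denotes a nonnegative random variable, changing from line to line, each of whose moments is bounded uniformly in $N$ and in the energy and scale under discussion.

Let $U$ be $\mathcal V$, $S_+$ or $S_-$. Its derivatives are sums and time integrals of matrix products, so (2) gives

$$\|\nabla\partial_{A_1}\cdots\partial_{A_l}U\|\le\Lambda\prod_i\|A_i\|,\qquad |\nabla\partial_{A_1}\cdots\partial_{A_l}U|\le\Lambda|A_1|\prod_{i>1}\|A_i\|.\tag9$$

The first bound holds for $l\ge0$ and the second for $l\ge1$. In such expressions the directions $A_i$ are never differentiated. In particular $\|\xi\|\le\Lambda$ and $\|\Theta\|\le\Lambda$.

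**One-point Green's function.** We first show that the density is bounded, and that it is flat on the scale $\eta$.

**Lemma 2.** *We have $|m(z)|\le\Lambda$ uniformly for $\operatorname{Im}z\ge1/N$. If $g(r,\lambda)$ is continuous and $|g|\le C/(1+\lambda^2)$, then in every $L^p$*

$$\nu^{-1}\operatorname{Tr}g(\rho_N,Y)-\rho_N\int g(\rho_N,\lambda)\,d\lambda\to0.\tag{10}$$

*Proof.* Let $s=\operatorname{Im}z\in[1/N,1]$, since the bound is trivial for $s>1$. Write

$$R=(H-z)^{-1},\qquad I=\operatorname{Im}R=sRR^*,\qquad h=\operatorname{Im}m,\qquad\operatorname{tr}=N^{-1}\operatorname{Tr}.$$

Let $\Sigma$ be the first component of $\nabla(S_++S_-)$. Integration by parts in $H$ under (6) gives, for a matrix field $B$,

$$\mathbb E\operatorname{tr}B\Sigma=N^{-2}\,\mathbb E\operatorname{div}B.\tag{11}$$

We shall use $\nabla m=-R^2/N$ and, from (1),

$$N^{-2}\operatorname{div}R=-\tfrac\beta2m^2-(1-\tfrac\beta2)m'/N .$$

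First take $B=(\operatorname{Re}m)^{2p-1}I/h$. We have $|\operatorname{tr}I\Sigma|\le h\|\Sigma\|$ and $N^{-2}\operatorname{div}I=-\beta h\operatorname{Re}m+O(h/Ns)$. The derivatives of the scalar factors are controlled by

$$\frac{|\operatorname{Tr}I\nabla\operatorname{Re}m|}{N^2h}\le\frac1{(Ns)^2},\qquad\frac{|\operatorname{Tr}I\nabla h|}{N^2h^2}\le\frac{\operatorname{Tr}I^2}{N^3sh^2}\le\frac1{Ns}.$$

Hence $\mathbb E(\operatorname{Re}m)^{2p}\le\mathbb E\Lambda(1+|\operatorname{Re}m|)^{2p-1}$, which gives $|\operatorname{Re}m|\le\Lambda$.

Next put $A=\Sigma+\beta\operatorname{Re}m$, so that $\|A\|\le\Lambda$. For $P,Q\in\{R,R^*\}$, differentiating the resolvents in $PAQ$ contributes

$$-\tfrac\beta2(\operatorname{tr}P+\operatorname{tr}Q)\operatorname{tr}PAQ+O(\Lambda h/Ns^2)$$

to $N^{-2}\operatorname{div}(PAQ)$. Apply (11) to $B=h^pIAI$ and then to $B=h^{p+1}\operatorname{Im}R^2$, for an integer $p\ge0$. The terms containing $\operatorname{Re}m$ explicitly cancel, and we obtain

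$$0\le\mathbb E\,h^p\operatorname{tr}IAIA=-\tfrac\beta2\mathbb E\,h^{p+1}\operatorname{Im}\operatorname{tr}R^2A+\epsilon_1=\tfrac{\beta^2}2\mathbb E\,h^{p+2}\operatorname{Re}m'+\epsilon_2 .$$

The errors have three sources:

- The derivative of $\Sigma$ gives $O(\Lambda h^{p+2})$. This follows from (9), because the positive operator $B\mapsto IBI$ has trace at most $C(\operatorname{Tr}I)^2$.
- The twisted terms in (1) give $O(\Lambda(1+h)^{p+2}/Ns^2)$.
- The derivatives of $h$ and $\operatorname{Re}m$ give $O(\Lambda(1+h)^{p+1}/N^2s^3)$.

Since $\operatorname{Re}m'=\partial_sh$, Young's inequality yields

$$\partial_s\mathbb Eh^{p+3}\ge-C_p\Big(1+\frac1{Ns^2}\Big)\big(1+\mathbb Eh^{p+3}\big).\tag{12}$$

Integration downward from $s=1$ proves $h\le\Lambda$.

The random holomorphic functions $\zeta\mapsto m(E+\eta\zeta)$ on the upper half plane are therefore tight. Let $m_\infty$ be a limit point. The function $u=\mathbb E(\operatorname{Im}m_\infty)^3$ is bounded and subharmonic. By (12) it is nondecreasing in $\operatorname{Im}\zeta$.

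For $b_0>0$, the function $a+ib\mapsto u(a+i(b_0+|b|))$ is subharmonic in the whole plane, since near $b=0$ it is the maximum of two subharmonic functions. It is bounded, hence constant. Thus

$$0=\Delta u=6\,\mathbb E\big[|m_\infty'|^2\operatorname{Im}m_\infty\big],$$

and $m_\infty$ is almost surely constant in $\zeta$.

By Stieltjes inversion, $\nu^{-1}$ times the eigenvalue counting measure of $Y$ converges vaguely to $\pi^{-1}\operatorname{Im}m_\infty\,d\lambda$, jointly with $\rho_N\to\pi^{-1}\operatorname{Im}m_\infty$. Eigenvalues with $|\lambda|>b$ contribute at most $Cb^{-1}\operatorname{Im}m(E+ib\eta)$ to (10). The moment bounds now give (10). ∎

**Past and future forces.** The interaction will enter the leading diagrams through

$$\Pi=\nabla S_+-\nabla S_- .$$

We only know $\|\Pi\|\le\Lambda$, but its block between levels near $E$ is small. To measure this block, put

$$q_s=\frac{s^2}{(H-E)^2+s^2},\qquad Q_s(A_1,\dots,A_d)=(q_sA_1q_s,0,\dots,0),\qquad |A|_*^2=\nu^{-1}A\cdot Q_\eta A .$$

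The operators $Q_s$ increase with $s$ and satisfy $0\le Q_s\le1$. For $s\ge1/N$, Lemma 2 and (1) give

$$\operatorname{Tr}q_s\le\Lambda Ns,\qquad\operatorname{Sp}Q_s\le\Lambda N^2s^2.\tag{13}$$

**Lemma 3.** $\mathbb E|\Pi|_*^2\to0$.

*Proof.* Set $\gamma_s=\operatorname{Sp}(Q_s\Gamma)/N^2s$. Then $0\le\gamma_s\le\Lambda$ by (9) and (13). Conditional independence gives $\mathbb E|\Pi|_*^2=2\mathbb E\gamma_\eta$.

The expectation of the trace of (8) gives $\mathbb E|M|^2=\mathbb E\Delta\mathcal V\le CN^2$. Hence $\mathbb E|\Gamma|^2\le CN^2$ as well.

Consider the $J\to\infty$ dyadic scales $s_j=2^j\eta$ in $[\eta,\sqrt\eta]$. We have $\operatorname{Sp}Q_sQ_{s'}\le\operatorname{Sp}Q_{\min(s,s')}$, so the Cauchy–Schwarz inequality gives

$$\sum_j\mathbb E\gamma_{s_j}\le\frac CN\Big(\sum_{j,l}\frac{\mathbb E\operatorname{Sp}Q_{s_j}Q_{s_l}}{s_js_l}\Big)^{1/2}\le C\sqrt J .$$

Fix one of these scales $s$ with $\mathbb E\gamma_s\le C/\sqrt J$. We transfer this bound to the scale $\eta$. By (8) and the symmetry of $L$,

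$$\mathbb E\operatorname{Sp}(Q_sM^2)=\mathbb E\operatorname{Sp}(Q_s\nabla^2\mathcal V)+\mathbb E\operatorname{Sp}(M\,LQ_s).\tag{14}$$

On the first component,

$$(LQ_s)A=(Lq_s)Aq_s+q_sA(Lq_s)+\frac1N\sum_\alpha(\partial_\alpha q_s)A(\partial_\alpha q_s).$$

With $z=E+is$ we have $q_s=s\operatorname{Im}R$ and

$$LR=R\big[\tfrac\beta2m+(1-\tfrac\beta2)R/N+\xi_1\big]R .$$

The first two terms of $LQ_s$ thus have the form $s^{-1}Q_s^{1/2}\mathcal BQ_s^{1/2}$ with $\|\mathcal B\|\le\Lambda$. By (7), their contribution to $\operatorname{Sp}(M\,LQ_s)$ is at most

$$\Lambda s^{-1}\big(\operatorname{Sp}Q_s+\operatorname{Sp}Q_s\Gamma\big)\le\Lambda N^2(s+\gamma_s).$$

By (1), the third term is $s^2/N$ times a bounded combination of the maps $A\mapsto P\operatorname{Tr}PA$ and $A\mapsto PAP$, where $P$ is a product of two factors from $\{R,R^*\}$. Its Euclidean norm is at most $Cs^2N^{-1}\operatorname{Tr}(RR^*)^2\le\Lambda/s$. It therefore contributes at most $CN/s\le CN^2/\nu$ to (14).

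Since $\mathbb E\Lambda\gamma_s\le C(\mathbb E\gamma_s)^{1/2}$, we conclude that $\mathbb E\operatorname{Sp}(Q_sM^2)=o(N^2)$. Finally, $\Gamma=\Theta-M$ and $Q_\eta\le Q_s$ give

$$\mathbb E\gamma_\eta\le C\eta+\frac{(\mathbb E\operatorname{Sp}Q_\eta)^{1/2}\,(\mathbb E\operatorname{Sp}Q_sM^2)^{1/2}}{N^2\eta}\to0 .\qquad∎$$

**Twisted and untwisted diagrams.** From here on we work along the subsequence in the theorem. Let $\mathcal A$ be the space of finite sums

$$\varphi(r,\lambda)=\sum_iw_i(r)f_i(\lambda).$$

Each $w_i$ is real, smooth and compactly supported. Each $f_i$ is a real function that is a linear combination of $(\lambda-\zeta)^{-k}$ with $k\ge2$ and $\zeta\notin\mathbb R$. In particular $\int f_i=0$. Put

$$F_\varphi=\operatorname{Tr}\varphi(\rho_N,Y),\qquad\varphi'=\partial_\lambda\varphi .$$

The weights $w_i$ let us condition on the density. Fourier transforms of $\varphi'$ are taken in $\lambda$.

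**Lemma 4.** *For $\varphi\in\mathcal A$, $j\ge1$ and $a\ge0$,*

$$|\nabla^j\partial_{A_1}\cdots\partial_{A_a}F_\varphi|\le\Lambda\,\nu^{j/2}\eta^{-j-a}\prod_i\|A_i\|,\tag{15}$$

*and any one factor $\|A_i\|$ may be replaced by $|A_i|_*$. For $n\ge1$,*

$$\Big(\frac\eta{2N}\Big)^n\mathbb E|\nabla^nF_\varphi|^2\to\mu_n:=\mathbb E\,\frac\rho{4\pi}\int(v|k|)^{n-1}|\widehat{\varphi'}(\rho,k)|^2dk.\tag{16}$$

*Proof.* Write $r_\zeta=(Y-\zeta)^{-1}$. Then

$$\|r_\zeta\|\le C,\qquad |r_\zeta|\le\Lambda\sqrt\nu,\qquad |r_\zeta Ar_{\zeta'}|\le C\sqrt\nu\,|A|_*,$$

where only the first component of a direction $A$ is inserted.

Consider the trace of a product of at least two resolvents. Each derivative replaces a factor $r$ by $-\eta^{-1}rAr$. With $j\ge1$ free indices, we get tensors $\operatorname{Tr}(P_1e_{\alpha_1}\cdots P_je_{\alpha_j})$ of norm at most $C\prod|P_i|$. Each word $P_i$ contains a resolvent, and each direction stands between two resolvents. This proves (15) and its variant for such a trace.

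For $j=0$ the same bounds hold with $\nu$ in place of $\nu^{j/2}$. For the variant, note that the word then contains a third resolvent besides the two next to the chosen direction.

Both $\pi\nu\rho_N=\operatorname{Tr}r_ir_{-i}$ and $\operatorname{Tr}f_i(Y)$ are combinations of these traces, so the chain rule proves (15). It also shows that terms in which the free indices fall on more than one trace lose a factor $\nu^{-1}$. By (10), $\nu^{-1}\operatorname{Tr}f_i(Y)\to0$. Hence, in $L^2$,

$$\nabla^nF_\varphi=\sum_iw_i(\rho_N)\nabla^n\operatorname{Tr}f_i(Y)+o(\nu^{n/2}\eta^{-n}).\tag{17}$$

What remains is the diagram count of [4]. Up to sign, $\eta^n\nabla^n\operatorname{Tr}\log(Y-\zeta)$ is the sum of $\operatorname{Tr}(r_\zeta e_{\alpha_1}\cdots r_\zeta e_{\alpha_n})$ over the $(n-1)!$ cyclic orders. Contract two such tensors using (1). Every index loop alternates between the two traces. It gives a factor $\operatorname{Tr}(r_\zeta r_{\zeta'})^l=O(\Lambda\nu)$ with $l\ge1$.

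The first contraction merges the two traces. Each later contraction creates at most one new trace, with weight $\beta/2$. The maximal number $n$ of loops occurs exactly when these later contractions are nested. These are the untwisted and twisted ladders. For $\beta=1,4$ each kind receives weight $1/2$ from the first contraction. For $\beta=2$ only the untwisted kind occurs, with weight $1$. The contraction is therefore

$$(n-1)!\,(\beta/2)^{n-1}(\operatorname{Tr}r_\zeta r_{\zeta'})^n+O(\Lambda\nu^{n-1}).$$

Divide by $(2\nu)^n$ and use (10). The limit is zero if $\zeta,\zeta'$ lie in the same half plane. For $\operatorname{Im}\zeta>0>\operatorname{Im}\zeta'$ it is

$$\frac2\beta(n-1)!\Big(\frac{iv}{\zeta-\zeta'}\Big)^n=\frac\rho{4\pi}\int_0^\infty(vk)^{n-1}\,4\pi^2e^{ik(\zeta-\zeta')}dk .$$

This is the bilinear form in (16), before the expectation, for the two logarithms. The estimates are locally uniform in $\zeta,\zeta'$, so we may differentiate in these variables. Together with (17) this proves (16). ∎

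The next proposition is the main step.

**Proposition 5.** *For $\varphi\in\mathcal A$ and every odd $n$, $\ \mathbb E\,F_\varphi(-\eta L)^nF_\varphi\to\mu_n$.*

*Proof.* Write $F=F_\varphi$. We use the coordinates $x\pm y$ of the Wigner–Moyal calculus [14]. The difference of the Hamiltonians acting on $x+y$ and on $x-y$ is

$$\mathcal K=-\frac1{2N}\nabla_x\cdot\nabla_y+N\big[\mathcal V(x+y)-\mathcal V(x-y)\big].$$

Put $\Psi=\psi(x+y)\psi(x-y)$ and $\tilde F=\frac12[F(x+y)-F(x-y)]$. Since $\mathcal H\psi=0$ and $n$ is odd,

$$\mathbb E\,F(-L)^nF=\int F(x)\,\big[\mathcal K^n(\tilde F\Psi)\big](x,0)\,dx.\tag{18}$$

*The diagrams.* Expand $\mathcal K^n$ and consider a term with $r$ potential factors. Its factors stand in a row: $F$, the $r$ potentials, $\tilde F$ and $\Psi$. Integrate every $x$-derivative by parts. Each of the $n-r$ kinetic operators becomes a line of weight $1/2N$. It joins an $x$-derivative of a factor on its left to a $y$-derivative of a factor on its right. In particular, no $x$-derivative falls on $\tilde F$ or $\Psi$.

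Represent $\Psi$ by (5). Its $y$-derivatives produce vertices $-N[\nabla^lS_++(-1)^l\nabla^lS_-]$ with $l\ge1$, and the integral becomes an expectation under (6). Call these vertices and the potential vertices *auxiliary*. Each carries one factor $N$. The number of diagrams depends only on $n$.

The potential factors and $\tilde F$ are odd in $y$. Each must therefore receive an odd number of lines from the left. At $y=0$ they become derivatives of $2N\mathcal V$ and of $F$. Thus every nonzero diagram is connected.

*Reduction to a tree.* Choose one incoming line at each auxiliary vertex. These lines form a tree rooted at $F$, and their weights cancel the factors $N$. Let $j$ be the number of lines joining $F$ directly to $\tilde F$, and keep these lines too. If $j=0$, keep instead one incoming line of $\tilde F$.

Replace each remaining line by an independent Gaussian vector $W\in\mathcal M^d$ of covariance $N^{-1}$, inserted at both ends. Up to a factor $1/2$ per line, this leaves the expectation unchanged. We have $\|W\|\le\Lambda$. By (9), every branch of the tree not leading to $\tilde F$ evaluates to a direction of operator norm at most $\Lambda$.

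*Diagrams with $j=0$.* Let $a+1$ and $b+1$ be the degrees of $F$ and $\tilde F$, so that $a+b+2\le n-r$. Use (15) with one free index at each of these two vertices. Along the path between them, use the second bound in (9). The diagram is at most

$$CN^{-1}\nu\,\eta^{-a-b-2}=C\eta^{-a-b-1}=o(\eta^{-n}).$$

*Diagrams with $j\ge1$.* Such a diagram is a constant times

$$N^{-j}\,\mathbb E\big[\nabla^j\partial_{A_1}\cdots\partial_{A_a}F\cdot\nabla^j\partial_{B_1}\cdots\partial_{B_b}F\big],\qquad j+a+b\le n-r,$$

with all directions bounded by $\Lambda$. By (15) it is $O(\eta^{-j-a-b})$. This is $o(\eta^{-n})$ when $r\ge1$.

Suppose $r=0$. All lines now start at $F$. If $j<n$, there is a vertex coming from $\Psi$. If that vertex has degree one, one of the $A_i$ is a multiple of $\Pi$. If it has higher degree, one of the $A_i$ is a Gaussian $W$, and (13) gives

$$\mathbb E|W|_*^2=\frac{\mathbb E\operatorname{Sp}Q_\eta}{N\nu}\le C\eta .$$

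In either case, Lemma 3 and the variant of (15) show that the diagram is $o(\eta^{-n})$.

The only remaining diagram has $r=0$ and $j=n$. It equals $(2N)^{-n}\mathbb E|\nabla^nF|^2$, and (16) completes the proof. ∎

**Two level correlator.** Put

$$\Omega=-\eta L\ge0,\qquad P_u=e^{-u\Omega},\qquad\mathsf D=(\eta/N)^{1/2}\nabla .$$

Then $\mathbb EF\Omega F=\frac12\mathbb E|\mathsf DF|^2$, and the spectral theorem gives

$$\mathbb E\,|F(X(\eta\tau))-F(X(0))|^2\le|\tau|\,\mathbb E|\mathsf DF|^2.\tag{19}$$

For $\varphi\in\mathcal A$ define positive measures on $[0,\infty)$ by

$$\int\chi\,d\sigma_N=\mathbb E\,F_\varphi\,\Omega\chi(\Omega)F_\varphi,\qquad\int\chi\,d\sigma=\mathbb E\,\frac\rho{4\pi}\int\chi(v|k|)\,|\widehat{\varphi'}(\rho,k)|^2dk .$$

Proposition 5 says that the even moments of $\sigma_N$ converge to those of $\sigma$. So all moments of their symmetrizations converge. The measure $\sigma$ has an exponential moment, because $\varphi$ has compact support in $\rho$ and $\widehat{\varphi'}$ decays exponentially in $k$. Hence the symmetrizations converge weakly. Since both measures live on $[0,\infty)$,

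$$\sigma_N\to\sigma\quad\text{weakly}.\tag{20}$$

Integrating $2(1-e^{-\omega|\tau|})/\omega$ against (20) already gives the variance (3), averaged over $\rho$, for the observables $F_\varphi$.

We need (20) in a stronger form. Let $\mathcal G$ be the class of real continuous functions $g(r,\lambda)$ bounded by $C/(1+|\lambda|)$. For these set

$$[g]=\nu^{-1/2}\big(g(\rho_N,Y),0,\dots,0\big),\qquad(g,\tilde g)=\mathbb E\,\rho\int g(\rho,\lambda)\tilde g(\rho,\lambda)\,d\lambda .$$

By (10), $\mathbb E[g]\cdot[\tilde g]\to(g,\tilde g)$. By (17), $\mathsf DF_\varphi-[\varphi']\to0$ in $L^2$.

The functions $\varphi'$ with $\varphi\in\mathcal A$ are dense for $(\cdot,\cdot)$. Indeed, the Fourier transforms of $(\lambda-\zeta)^{-3}$ are multiples of $k^2e^{-ik\zeta}$ on half lines, and these span a dense subspace of $L^2(\mathbb R)$.

Let $T_u$ be the Fourier multiplier $e^{-u\beta\pi r|k|/2}$. It moves the poles of $\varphi'$ away from the real axis, so $T_u\varphi'\in\mathcal G$. From (20) and polarization,

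$$\mathbb E|\mathsf DP_uF_\varphi|^2\to(T_u\varphi',T_u\varphi'),\qquad\mathbb E\,[g]\cdot\mathsf DP_uF_\varphi\to(g,T_u\varphi').$$

The second limit holds first for $g=\tilde\varphi'$ with $\tilde\varphi\in\mathcal A$, and then for all $g\in\mathcal G$ by density. Choosing $g=T_u\varphi'$, we obtain

$$\mathsf DP_uF_\varphi-[T_u\varphi']\to0\quad\text{in }L^2,\qquad u\ge0.\tag{21}$$

**Higher level correlators.** We now complete the proof of the theorem. Let $B$ be the standard Brownian motion driving $X(\eta s)$. For $\tau>-T$, Itô's formula gives

$$F(X(\eta\tau))=P_{\tau+T}F(X(-\eta T))+\int_{-T}^\tau\mathsf DP_{\tau-s}F(X(\eta s))\cdot dB_s .$$

Consider a finite sum

$$\mathcal Z=\sum_i\big[F_{\varphi_i}(X(\eta\tau_i))-F_{\varphi_i}(X(0))\big],\qquad\varphi_i\in\mathcal A,$$

and take $T>2\max|\tau_i|$. The initial terms are small uniformly in $N$, because

$$\mathbb E|(P_{\tau+T}-P_T)F_\varphi|^2=\int\frac{(e^{-\omega(\tau+T)}-e^{-\omega T})^2}\omega\,d\sigma_N\le\frac CT .$$

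By (21), stationarity and dominated convergence in $s$, the stochastic integrals add up to

$$\int_{-T}^T[g_s](X(\eta s))\cdot dB_s+o(1),\qquad g_s=\sum_i\big(1_{s<\tau_i}T_{\tau_i-s}-1_{s<0}T_{-s}\big)\varphi_i' ,$$

with the error in $L^2$.

The density is frozen on this time scale. Indeed, (19) gives $\mathbb E|\rho_N(\eta s)-\rho_N(0)|^2\le C|s|/\nu^2$. Hence, by (10), the bracket of the last martingale differs by $o(1)$ in $L^1$ from $b_T(\rho_N(-\eta T))$, where

$$b_T(r)=r\int_{-T}^Tds\int g_s(r,\lambda)^2d\lambda .$$

Write the martingale as a time changed Brownian motion. That Brownian motion is independent of $X(-\eta T)$. It follows that the martingale converges jointly with $\rho_N$ to a variable that is centered Gaussian with variance $b_T(\rho)$, given $\rho$.

Now let $T\to\infty$. For $\omega=v|k|>0$,

$$\int\big(1_{s<\tau}e^{-\omega(\tau-s)}-1_{s<0}e^{\omega s}\big)\big(1_{s<\tau'}e^{-\omega(\tau'-s)}-1_{s<0}e^{\omega s}\big)ds=\frac{1-e^{-\omega|\tau|}-e^{-\omega|\tau'|}+e^{-\omega|\tau-\tau'|}}{2\omega}.$$

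Plancherel's formula and $\rho/4\pi v=1/2\beta\pi^2$ turn this into the covariance (3), with test functions $\varphi_i(\rho,\cdot)$. When $\rho=0$ both expressions vanish. The Cramér–Wold device gives joint convergence.

For a general $f$ in the theorem, $f'\in\mathcal G$ and $\mathsf D\operatorname{Tr}f(Y)=[f']$. By (19), the limit superior of the mean square difference between the increments of $\operatorname{Tr}f(Y)$ and of $F_\varphi$ is at most $|\tau|\,(f'-\varphi',f'-\varphi')$. The limiting processes obey the same bound. By density, the convergence extends to $f$.

Finally, the decomposition of Lyons and Zheng [15] writes $Z_f(\tau)$ as half the difference of a forward and a backward martingale. For $\tau>0$ both have bracket

$$\nu^{-1}\int_0^\tau\operatorname{Tr}f'(Y(\eta s))^2\,ds\le C\int_0^\tau\rho_N(\eta s)\,ds,$$

and the case $\tau<0$ is symmetric. Lemma 2 and the Burkholder–Davis–Gundy inequality bound every moment of $Z_f(\tau)$ uniformly in $N$. All mixed moments therefore converge. ∎

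We have shown that, for every confining polynomial potential, the mesoscopic time increments of the level statistics in the ground state depend on the interaction only through the local density. The symmetry class enters through the weight of the twisted and untwisted ladders, which fixes both the amplitude $2/\beta$ and the velocity $\beta\pi\rho/2$. The result agrees with the Gaussian calculation of [4] and with the one-matrix prediction of [5].
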